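# Almost-everywhere convergence of a damped Newton method for box-constrained underdetermined systems: a generic characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton's method with step-length control may stall where the Jacobian loses rank. We study an affine-scaled minimum-norm Newton method, with an explicit damping rule, for $m$ smooth equations in $n\ge m$ variables restricted to a box. For a generic system, and under a compactness condition that always holds in bounded boxes, two properties are shown to be equivalent. The first is that, near every point that is not a solution, the residual vector can be shortened without changing its direction. The second is that, from almost every starting point and for almost every sufficiently large damping parameter, the method converges quadratically to an interior solution. The parameter need not be large if at least $2m-3$ variables stay off their bounds. For Gaussian random polynomial systems of fixed degree without bounds, the second property holds with probability tending to one when $n-m\ge C\sqrt{n\log n}$.

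**Key words:** Underdetermined nonlinear systems, Newton method, singular Jacobians, affine scaling, global convergence.

## 1 Introduction

Optimization methods that restore feasibility at each iteration must solve problems of the form

$$F(x)=0,\qquad x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^m$, $m\le n$, $l_i<u_i$, and the bounds may be infinite. The basic tool is the minimum-norm Newton direction $-J(x)^\dagger F(x)$, also called the normal-flow direction [19, 21].

Francisco, Krejić and Martínez [6] combined this direction with the affine-scaling trust regions of [2, 5]. They proved that limit points are stationary for $\|F\|^2$. They obtained quadratic convergence to a solution under two further hypotheses: $J$ has full rank on a convex set containing the iterates, and some limit point is interior. They also explained why restoration needs interior solutions. In nine of their fifteen tests only Newton steps were taken.

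This raises the question of when the Newton direction is enough by itself to reach an interior solution from a remote point. Damped Newton methods converge globally under a uniform full-rank condition [1, 15]. Without it they can fail. Powell [16] gave a square system on which the iterates approach a singular point that is not even stationary. Wächter and Biegler [20] gave a $2\times3$ system on which interior Newton iterates jam against the bounds. Such failures are analyzed in [4]. Regularized methods avoid them by changing the direction, and their global guarantee is stationarity (see [12]).

We answer the question for generic systems and one natural damping rule. Fix $r>0$ and let $S=\{x\in\Omega\mid\|F(x)\|<r\}$. The answer is a condition that involves no derivatives.

**(P)** For every $x\in S$ with $F(x)\ne0$, every neighborhood of $x$ contains a point $y\in\Omega$ such that $F(y)=tF(x)$ for some $t\in(0,1)$.

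Suppose that $F$ is generic and that a compactness condition holds, as it does when $S$ is bounded. Theorem 4 says that (P) holds *if and only if* the method converges quadratically to an interior solution from almost every point of $S$, for almost every sufficiently large damping parameter. The threshold may depend on the starting point. There is no threshold if $S$ meets only faces of dimension at least $2m-3$.

The only generic obstruction is a type of singular point that we call a trap. The examples of [16] and [20] are both of this type. At a trap, a symmetric matrix of order $n-m+1$ must be semidefinite. This is easy for square systems and becomes very restrictive when variables are added. Theorem 5 quantifies the effect: for Gaussian polynomial systems of fixed degree without bounds, $O(\sqrt{n\log n})$ extra variables remove all the traps with high probability.

Several ideas are borrowed. Applying Sard's theorem to $F/\|F\|$ comes from the global Newton method for square systems [9, 18]. Desingularized Newton fields are classical [10]. Lemma 3.4 is the cone argument behind the center-stable manifold theorem [17], which was used for gradient methods in [11]. The treatment of almost all step parameters is similar to that of [14]. The counting in Theorem 5 is in the spirit of Montanari and Subag [13], who solve random systems in the same range of dimensions by a method that uses second derivatives. To our knowledge, no earlier result characterizes global convergence of a discrete normal-flow method in the presence of singular points.

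Section 2 states the method and defines traps. Section 3 contains the convergence theory. Section 4 treats the classical counterexamples and random systems, and Section 5 lists what remains open.

**Notation.** $J(x)$ is the Jacobian of $F$, $A^\dagger$ is the pseudoinverse of $A$, and $\|\cdot\|$ is the Euclidean norm. We write $I=I(x)=\{i\mid l_i<x_i<u_i\}$, and $J_I$ consists of the corresponding columns of $J$. Faces of $\Omega$ are relatively open. "Null" and "almost every" refer to Lebesgue measure. A property is *generic* if it holds on a residual subset of $C^\infty(\mathbb R^n,\mathbb R^m)$ with the Whitney topology. Throughout, $F$ is at least of class $C^2$.

## 2 Description of the algorithm

The scaling is introduced through a classical substitution [3]. Let $\chi_i(t)$ be

$$t,\qquad l_i+t^2,\qquad u_i-t^2,\qquad\text{or}\qquad\tfrac12(l_i+u_i)+\tfrac12(u_i-l_i)\sin t,$$

according as $x_i$ has no bound, only a lower bound, only an upper bound, or both. In the last case $t$ is taken modulo $2\pi$. Then $x=\chi(z)$ maps a product $Z$ of lines and circles onto $\Omega$. This map is proper, finite-to-one and open onto $\Omega$. Moreover, $\chi_i'(z_i)=0$ exactly when $x_i$ is at a bound. Define

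$$G(z)=F(\chi(z)),\qquad\text{so that}\qquad G'(z)=J(x)\chi'(z).$$

The diagonal entries of $\chi'(z)^2$ are $1$, $4(x_i-l_i)$, $4(u_i-x_i)$ or $(x_i-l_i)(u_i-x_i)$. So the normal-flow direction for $G$ is the normal-flow direction for $F$ under a square-root scaling of Coleman–Li type.

The *corank* of $x$, or of $z$, is $m-\operatorname{rank}J_I(x)=m-\operatorname{rank}G'(z)$. A point is *regular* if its corank is zero and *singular* otherwise.

**Algorithm 2.1** Let $x^0=\chi(z^0)\in\operatorname{Int}(\Omega)$ and $L_0>0$. Set $L\leftarrow L_0$ and $k\leftarrow0$.

**Step 1.** Compute $G_k=G(z^k)$. If $G_k=0$ or $z^k$ is singular, stop.

**Step 2.** Compute $p^k=-G'(z^k)^\dagger G_k$.

**Step 3.** Compute
$$\alpha=\frac{\|G_k\|}{\|G_k\|+L\|p^k\|^2}.\tag{2}$$

**Step 4.** If
$$\|G(z^k+\alpha p^k)\|\le(1-\alpha/2)\|G_k\|,\tag{3}$$
go to Step 5. Otherwise, set $L\leftarrow2L$ and go to Step 3.

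**Step 5.** Set $\alpha_k=\alpha$, $z^{k+1}=z^k+\alpha_kp^k$, $x^{k+1}=\chi(z^{k+1})$, $k\leftarrow k+1$, and go to Step 1.

Rule (2) is a variant of those in [1, 15]. Test (3) holds for small $\alpha$, so each iteration is well defined. If the algorithm stops, we regard the sequence as constant from then on. Different preimages $z^0$ of $x^0$ are related by reflections that preserve $G$, so they give the same sequence $\{x^k\}$.

A point $x\in\Omega$ of corank one with $F(x)\ne0$ is a **trap** if there is a unit vector $\lambda$ with $J_I(x)^T\lambda=0$ such that

$$\begin{aligned}
&\lambda^TF(x)\ge0,\\
&[J(x)^T\lambda]_i\ge0\ \text{ if }x_i=l_i,\qquad [J(x)^T\lambda]_i\le0\ \text{ if }x_i=u_i,\\
&v^T\nabla^2(\lambda^TF)(x)\,v\ge0\ \text{ for all }v\ne0\text{ supported on }I\text{ with }J(x)v=0.
\end{aligned}\tag{4}$$

The trap is **strict** if all these inequalities are strict.

**Lemma 2.1** *Let $x=\chi(z)$ have corank one and let $J_I(x)^T\lambda=0$. Let $H$ be the restriction of the form $\nabla^2(\lambda^TG)(z)$ to $K=\ker G'(z)$. The last two lines of (4) hold if and only if $H$ is positive semidefinite. They hold strictly if and only if $H$ is positive definite.*

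*Proof.* We have
$$\nabla^2(\lambda^TG)=\chi'\,\nabla^2(\lambda^TF)\,\chi'+\operatorname{diag}\big(\chi_i''\,[J^T\lambda]_i\big).$$
The first term involves only the coordinates in $I$ and the second only the others, which are unrestricted in $K$. Finally, $\chi_i''>0$ at a lower bound and $\chi_i''<0$ at an upper bound. □

## 3 Convergence results

Each statement will say which of the following assumptions it uses.

**H1** There are a compact set $C$ and $\mu>0$ such that $z$ is regular and $\|G'(z)^\dagger\|\le\mu$ whenever $\chi(z)\in S\setminus C$. (This holds if $S$ is bounded.)

**H2** Every solution of (1) is regular.

**H3** For each $c\in\mathbb R^m$, the set $\{x\in\Omega\mid F(x)=c\}$ contains finitely many singular points.

Lemma 3.7 will show that H2 and H3 are generic.

By (2), every trial step $d=\alpha p^k$ satisfies
$$\|d\|\le\tfrac12\big(\|G_k\|/L_0\big)^{1/2},\qquad L\|d\|^2\le\alpha\|G_k\|.\tag{5}$$
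By (3), accepted steps satisfy
$$\alpha_k\|G_k\|\le2\big(\|G_k\|-\|G_{k+1}\|\big).\tag{6}$$
If $\Lambda$ bounds $\|G''\|$ on the trial segments, then
$$\|G(z^k+d)-(1-\alpha)G_k\|\le\tfrac{\Lambda}{2}\|d\|^2\le\tfrac{\Lambda}{2L}\,\alpha\|G_k\|.\tag{7}$$

**Lemma 3.1** *Suppose that the algorithm does not stop and that $\{x^k\}$ is bounded.*

*(i) $L$ is eventually constant, $z^{k+1}-z^k\to0$, and $G_k$ converges to some $c$.*

*(ii) If $c\ne0$, then $\|p^k\|\to\infty$ and all the limit points are singular.*

*(iii) If a limit point $\bar z$ is a regular solution, then $z^k\to\bar z$ Q-quadratically. If moreover all the $x^k$ are interior, then $\chi(\bar z)$ is interior and $\{x^k\}$ converges Q-quadratically.*

*Proof.* By (5) the trial segments lie in a compact set, so $\Lambda$ exists. By (7), test (3) holds when $L\ge\Lambda$, so $L$ is eventually constant. By (6), $\sum\alpha_k\|G_k\|<\infty$. Then (5) gives $z^{k+1}-z^k\to0$, and (7) gives $\sum\|G_{k+1}-G_k\|<\infty$. This proves (i). If $c\neq0$ then $\alpha_k\to0$, and (ii) follows from (2).

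For (iii), let $\|G'^\dagger\|\le\bar\mu$ near $\bar z$. By (6), a step taken there has length at most $2\bar\mu(\|G_k\|-\|G_{k+1}\|)$. So the sequence eventually stays near $\bar z$ and converges to it, with $\|z^k-\bar z\|\le2\bar\mu\|G_k\|$. Since $1-\alpha_k\le L\bar\mu^2\|G_k\|$, inequality (7) gives $\|G_{k+1}\|=O(\|G_k\|^2)$. Together with $\|G_k\|=O(\|z^k-\bar z\|)$, this gives Q-quadratic convergence.

Now $p^k=-\chi'J^T(G'G'^T)^{-1}G_k$, so $|p^k_i|=O(|\chi_i'(z^k_i)|\,\|G_k\|)$. As $\chi_i''$ is bounded,
$$|\chi_i'(z_i^{k+1})|\ge\big(1-O(\|G_k\|)\big)\,|\chi_i'(z_i^k)|.$$
The series $\sum\|G_k\|$ converges. Hence $\chi_i'(\bar z_i)\ne0$ if no $\chi'_i(z^k_i)$ vanishes. In that case $\chi$ is a local diffeomorphism at $\bar z$. □

Let $R$ be the open set of regular points with $G\ne0$. On $R$ define the $C^1$ maps
$$p(z)=-G'(z)^\dagger G(z),\qquad \Phi_L(z)=z+\frac{p(z)}{1+L\|p(z)\|^2/\|G(z)\|}.$$
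Each iteration applies one of the maps $\Phi_{2^jL_0}$, $j\ge0$.

**Lemma 3.2** *For almost every $L>0$, the preimage under $\Phi_L$ of any null set is null.*

*Proof.* For fixed $z\in R$, $\det\Phi_L'(z)$ is a rational function of $L$ that tends to $1$ as $L\to\infty$. So it has finitely many zeros. By Fubini's theorem, for almost every $L$ it is nonzero at almost every $z$. The set where it is nonzero is a countable union of open sets on which $\Phi_L$ is a diffeomorphism. □

The next lemma isolates the singular part of the Newton direction.

**Lemma 3.3** *Let $z^*$ have corank one, let $\lambda$ be a unit vector with $G'(z^*)^T\lambda=0$, and let $P$ be the orthogonal projector onto $K=\ker G'(z^*)$. Near $z^*$ there are $C^1$ maps $g,a$ into $\mathbb R^n$ and a $C^1$ function $\psi$ with the following properties.*

*(i) A point $z$ is singular if and only if $g(z)=0$, and $\|G'(z)g(z)\|=\|g(z)\|^2$.*

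*(ii) $\psi(z^*)=\lambda^TG(z^*)$ and $g'(z^*)=B:=P\,\nabla^2(\lambda^TG)(z^*)$.*

*(iii) At regular points, $p=-a-\psi g/\|g\|^2$ and $a^Tg=0$.*

*Proof.* Near $z^*$, the smallest eigenvalue of $M=G'G'^T$ is simple. Let $\lambda(z)$ be a $C^1$ unit eigenvector for it with $\lambda(z^*)=\lambda$. Define
$$g=G'^T\lambda(z),\qquad\psi=\lambda(z)^TG,\qquad a=G'^T\big(M+\lambda(z)\lambda(z)^T\big)^{-1}\big(G-\psi\lambda(z)\big).$$
The eigenvalue is $\|g\|^2$, and $G'g=\|g\|^2\lambda(z)$. This gives (i). Splitting $G$ into its components along $\lambda(z)$ and orthogonal to it gives (iii).

Differentiating $G'g=\|g\|^2\lambda(z)$ at $z^*$ gives $G'(z^*)g'(z^*)=0$, so $g'(z^*)=Pg'(z^*)$. Also $g'=\nabla^2(\lambda^TG)+G'^T\lambda'$ at $z^*$, and $PG'(z^*)^T=0$. This proves (ii). □

The restriction of $B$ to $K$ is the symmetric operator $H$ of Lemma 2.1. At points of $R$ where $\psi\ne0$, put $h=g/\psi$. By (iii), $\Phi_L(z)=z-s(z,h)$, where
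$$s(z,h)=\frac{\|G(z)\|\,\big(h+\|h\|^2a(z)\big)}{L+\big(\|G(z)\|+L\|a(z)\|^2\big)\|h\|^2}.\tag{8}$$
If $G(z^*)\ne0$, then $s$ is a $C^1$ function of the independent variables $(z,h)$ near $(z^*,0)$. If $\psi(z^*)=0$, the map $\Phi_L$ need not extend continuously to $z^*$, and the center-stable manifold theorem does not apply. We use the following substitute.

**Lemma 3.4** *Let the $n\times n$ matrix $T$ have spectral radius $\rho$, and let $c_0\rho>1$. There is $\varepsilon>0$ with the following property. Let $W\subset\mathbb R^n$ be bounded and let $\Phi:W\to W$. Suppose that for all $z,z'\in W$ there is a scalar $c$ with $|c|\ge c_0$ and*
$$\|\Phi(z')-\Phi(z)-c\,T(z'-z)\|\le\varepsilon|c|\,\|z'-z\|.\tag{9}$$
*Then $W$ is null.*

*Proof.* Write $\mathbb R^n=E_1\oplus E_0$, where $E_1$ and $E_0$ are the invariant subspaces of the eigenvalues of modulus $\rho$ and of the remaining ones. Choose $\rho_0<\rho_1<\rho$ with $c_0\rho_1>1$, and norms such that $|Tv|\ge\rho_1|v|$ on $E_1$ and $|Tv|\le\rho_0|v|$ on $E_0$. Give $\mathbb R^n$ the maximum of these two norms. For small $\varepsilon$, (9) holds in this norm with a constant $\varepsilon'$ such that
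$$\rho_0+\varepsilon'\le\rho_1-\varepsilon',\qquad c_0(\rho_1-\varepsilon')>1.$$

Let $\Delta=z'-z\ne0$ and $\Delta^+=\Phi(z')-\Phi(z)$. If $|\Delta_1|\ge|\Delta_0|$, then
$$|\Delta^+_1|\ge|c|(\rho_1-\varepsilon')|\Delta_1|\ge|c|(\rho_0+\varepsilon')|\Delta_1|\ge|\Delta_0^+|.$$
By induction the distance between the two orbits grows geometrically, which is impossible in $W$. So $|\Delta_1|<|\Delta_0|$ for all pairs of distinct points. Thus $W$ is the graph of a Lipschitz map from a subset of $E_0$ to $E_1\neq\{0\}$, and is null. □

**Lemma 3.5** *Let $L>0$. Suppose that $z^*$ has corank one, that $G(z^*)\ne0$ and that $\chi(z^*)$ is not a trap. There are an open ball $U\ni z^*$ and $\eta>0$ such that the singular points of $U$ form a null set, and so does*
$$W=\{z\mid\text{for all }k\ge0,\ \Phi_L^k(z)\text{ lies in }U\cap R\text{ and satisfies }\|g\|\le\eta|\psi|\}.$$

*Proof.* Choose the sign of $\lambda$ so that $\psi^*=\psi(z^*)\ge0$. By Lemma 2.1, $H$ has a negative eigenvalue, which is also an eigenvalue of $B$. Since $g'(z^*)=B\ne0$, the zeros of $g$ near $z^*$ lie in a $C^1$ hypersurface. This is the first assertion.

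Let $\gamma=\|G(z^*)\|/L$ and $\delta\in(0,1)$. Take $z,z'\in W$ and $\Delta=z'-z$. In this proof a prime on $g$, $\psi$ or $h$ denotes the value at $z'$. At $(z^*,0)$ the derivative of $s$ is $0$ in $z$ and $\gamma$ times the identity in $h$. So, if $U$ and $\eta$ are small enough,
$$\|s(z',h')-s(z,h)-\gamma(h'-h)\|\le\delta\big(\|h'-h\|+\|\Delta\|\big),$$
$$\|g'-g-B\Delta\|\le\delta\|\Delta\|,\qquad\eta\,|\psi'-\psi|\le\delta\|\Delta\|.$$
Since $\|h'\|\le\eta$, the identity
$$\psi\,(h'-h)=g'-g-(\psi'-\psi)\,h'$$
shows that $\|\psi(h'-h)-B\Delta\|\le2\delta\|\Delta\|$. As $\psi$ is bounded, we obtain
$$\Phi_L(z')-\Phi_L(z)=\Delta-\frac{\gamma}{\psi(z)}\,(B\Delta+e),\qquad\|e\|\le C_1\delta\|\Delta\|,\tag{10}$$
where $C_1$ does not depend on $\delta$. We consider two cases.

(a) $\psi^*>0$. The matrix $T=\mathrm{Id}-(\gamma/\psi^*)B$ has an eigenvalue larger than $1$. For small $\delta$ and $U$, (10) gives (9) with $c=c_0=1$.

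(b) $\psi^*=0$. Take $T=B$, whose spectral radius $\rho$ is positive, and let $c_0=2/\rho$ and $c=-\gamma/\psi(z)$. The right-hand side of (10) is $c(B\Delta+e+\Delta/c)$, and $|c|\to\infty$ uniformly as $U$ shrinks. So (9) holds for small $\delta$ and $U$.

In both cases $\Phi_L(W)\subset W$, and Lemma 3.4 applies. □

Our first theorem needs none of H1–H3.

**Theorem 1** *For almost every pair $(x^0,L_0)$, all the iterates are interior and the following holds. If $\{x^k\}$ converges to a point $x^*$ of corank one with $F(x^*)\ne0$, then $x^*$ is a trap.*

*Proof.* For almost every $L_0$, Lemma 3.2 applies to all the values $2^jL_0$. Fix such an $L_0$. Each $z^k$ is the image of $z^0$ under one of countably many compositions of the maps $\Phi_{2^jL_0}$. So, given a null set, almost every sequence never enters it. Taking the set where some $\chi_i'$ vanishes, we see that the iterates are interior for almost every $x^0$.

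Let $E$ be the set of points $z^*$ that satisfy the hypotheses of Lemma 3.5. For each $j$, cover $E$ by countably many of the balls $U$ given by that lemma for $L=2^jL_0$. We take them small enough for $a$ to be bounded on each. Then $E$ is null, so almost no sequence stops in $E$.

Suppose that the algorithm does not stop and that $x^k\to x^*\in\chi(E)$. The steps tend to zero and $\chi^{-1}(x^*)$ is finite, so $z^k$ converges to a point of $E$. Eventually $L$ equals some $2^jL_0$ and $z^k$ stays in one of the corresponding balls. Since $\|p^k\|\to\infty$, Lemma 3.3(iii) gives $\|g(z^k)\|\le\eta|\psi(z^k)|$ for large $k$. So the sequence enters one of countably many null sets $W$, which happens only for a null set of $x^0$.

The iterates are Borel functions of $(z^0,L_0)$, so the exceptional pairs form a Borel set. By Fubini's theorem this set is null. □

Points of higher corank are excluded in a different way. Newton steps almost preserve the direction
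$$\theta(z)=G(z)/\|G(z)\|.$$
A point with $G(z)\ne0$ is critical for $\theta$ exactly when the matrix $[G'(z),\,G(z)]$ has rank less than $m$. This is the case at every point of corank at least two. If $F$ is $C^\infty$, the critical values of $\theta$ form a null subset of the sphere, by Sard's theorem. Since $\theta$ is a submersion on $R$,
$$\theta(z)\text{ is a regular value of }\theta\text{ for almost every }z\in R.\tag{11}$$

**Theorem 2** *Let $F$ be $C^\infty$ and assume H1–H3. For almost every regular $x^0\in S$ there is $L^*(x^0)$ such that, for almost every $L_0\ge L^*(x^0)$, one of the following occurs:*

*(a) $\{x^k\}$ converges Q-quadratically to an interior solution of (1);*

*(b) $\{x^k\}$ converges to a trap in $S$.*

*If no point of $S$ has corank larger than one, we may take $L^*=0$.*

*Proof.* The iterates stay in $S$. By H1 and (6), a step from outside $\chi^{-1}(C)$ has length at most $2\mu(\|G_k\|-\|G_{k+1}\|)$. Together with (5), this shows that $z^k$ is within $2\mu r+\frac12(r/L_0)^{1/2}$ of $\chi^{-1}(C)\cup\{z^0\}$. So the sequence is bounded. For $L_0\ge1$, all the trial segments lie in a compact set $N$ that does not depend on $L_0$. Let $\Lambda$ bound $\|G''\|$ on $N$.

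By Theorem 1 we may suppose that the iterates are interior. If $G_k\to0$, then H2 and Lemma 3.1(iii) give (a).

Otherwise $G_k\to c\ne0$, and the limit points are singular points with $G=c$. There are finitely many of them by H3. Since the steps tend to zero, $z^k$ converges to one of them, say $z^*$. By Theorem 1, it remains to show that $z^*$ has corank one. This is immediate under the last hypothesis of the theorem.

In general, let $L_0\geq1$. By H2 and compactness, there is $r_0>0$ such that $\|G\|\ge r_0$ at the singular points of $N$. So $\|G_k\|\ge r_0$ for all $k$. By (7) and (6),
$$\|\theta(z^*)-\theta(z^0)\|\le\sum_k\frac{2\,\|G_{k+1}-(1-\alpha_k)G_k\|}{\|G_{k+1}\|}\le\frac{2\Lambda r}{r_0L_0}.\tag{12}$$
Let $N_0$ be the compact set of critical points of $\theta$ in $N$. By (11) we may suppose that $\theta(z^0)$ is at a distance $\delta>0$ from $\theta(N_0)$. If $L_0\ge L^*:=\max\{1,\,4\Lambda r/(r_0\delta)\}$, then (12) gives $z^*\notin N_0$. Hence $z^*$ has corank one. □

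The next theorem shows that alternative (b) does occur.

**Theorem 3** *Let $x^*$ be a strict trap. There are a neighborhood of $x^*$ in $\Omega$ and a number $\bar L$ such that, for every $x^0$ in this neighborhood and every $L_0\ge\bar L$, the sequence converges to a singular point that is not a solution.*

*Proof.* Let $x^*=\chi(z^*)$. We have $\psi^*=\psi(z^*)>0$, and $v^TBv\ge4\sigma\|v\|^2$ on $K$ for some $\sigma>0$. Put $\kappa=\|G(z^*)\|/(L\psi^*)$. Below, $o(\cdot)$ refers to $z\to z^*$ and is uniform in $L\ge1$.

By Lemma 3.3(i), $G'(z^*)g=o(\|g\|)$. So $g=Pg+o(\|g\|)$, and $g^TBg\ge3\sigma\|g\|^2$ near $z^*$. By (8), the step from $z$ is $d=-\kappa\,(g+o(\|g\|))$. Therefore
$$g(z+d)=g-\kappa Bg+\kappa\,o(\|g\|).$$
If $L$ is so large that $\kappa\|B\|^2\le2\sigma$, then $\|g-\kappa Bg\|\le(1-2\sigma\kappa)\|g\|$. Hence there is a ball around $z^*$, independent of such $L$, on which $G\neq0$ and
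$$\|g(z+d)\|\le(1-\sigma\kappa)\|g(z)\|,\qquad\|d\|\le2\kappa\|g(z)\|\le\tfrac2\sigma\big(\|g(z)\|-\|g(z+d)\|\big).$$
If $z^0$ is close enough to $z^*$, the path has total length at most $2\|g(z^0)\|/\sigma$ and converges inside the ball. The limit is singular, by Step 1 or Lemma 3.1(ii). □

We now relate traps to property (P).

**Lemma 3.6** *If $S$ contains a strict trap, then (P) fails. If $F$ is $C^\infty$, H3 holds and (P) fails, then $S$ contains a trap.*

*Proof.* Since $\chi$ is continuous and open onto $\Omega$, we may work with $G$.

Let $z^*$ correspond to a strict trap. Suppose that $G(z^*+\Delta_j)=t_jG(z^*)$ with $t_j<1$ and $\Delta_j\to0$. Multiplying by $\lambda$,
$$(t_j-1)\,\lambda^TG(z^*)=\tfrac12\Delta_j^T\nabla^2(\lambda^TG)(z^*)\Delta_j+o(\|\Delta_j\|^2).$$
So $1-t_j=O(\|\Delta_j\|^2)$, and hence $G'(z^*)\Delta_j=o(\|\Delta_j\|)$. A limit point $v$ of $\Delta_j/\|\Delta_j\|$ then lies in $K$ and satisfies $v^THv\le0$. This contradicts Lemma 2.1.

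Now assume H3. Regular points are dense. Otherwise $G'$ would have constant rank less than $m\le n$ on some open set, and a fiber would contain a curve of singular points.

Let (P) fail at $\bar z$. Every point near $\bar z$ with $G=G(\bar z)$ is singular, because $G$ is open at regular points. By H3 there is a closed ball $\mathcal B\subset\chi^{-1}(S)$ around $\bar z$, with $G\ne0$ on it, in which $\bar z$ is the only point with $\theta=\theta(\bar z)$ and $\|G\|\le\|G(\bar z)\|$.

By (11), choose $z_j\to\bar z$ such that $w_j=\theta(z_j)$ is a regular value of $\theta$. Let $\bar z_j$ minimize $\|G\|$ on $\mathcal B\cap\theta^{-1}(w_j)$. The choice of $\mathcal B$ forces $\bar z_j\to\bar z$. So, for large $j$, $\bar z_j$ is a local solution of
$$\min\ t\quad\text{subject to}\quad G(z)=t\,w_j,$$
and the constraint Jacobian $[G',\,-w_j]$ has full rank there. The first- and second-order necessary conditions give $\lambda$ with $G'^T\lambda=0$ and $\lambda^Tw_j=1$, such that $\nabla^2(\lambda^TG)$ is positive semidefinite on $\ker G'$. By Lemma 2.1, $\chi(\bar z_j)$ is a trap. □

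The last lemma uses the transversality theorems of Thom and Mather [7, Chapter II, §4]. They say that, given countably many submanifolds of a jet or multijet space, the jet or multijet extension of a generic map is transversal to all of them.

**Lemma 3.7** *For a generic $F$, assumptions H2 and H3 hold, every trap is a limit of strict traps, and the corank is at most one on every face of dimension at least $2m-3$.*

*Proof.* Fix a face of dimension $\nu$. The jets with source in this face and $\operatorname{rank}J_I=\ell<m$ form a manifold of codimension
$$n-\nu+(m-\ell)(\nu-\ell)\ \ge\ n-m+1.$$
Adding the condition $F=0$ gives codimension at least $n+1$, so H2 is generic. Requiring $m+1$ distinct such points with equal values gives codimension at least
$$(m+1)(n-m+1)+m^2>(m+1)n.$$
So, generically, each fiber has at most $m$ singular points on each face, and H3 holds. If $\ell\le m-2$, the codimension is at least $n+\nu-2m+4$, which exceeds $n$ when $\nu\ge2m-3$.

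Let $\mathcal M$ be the manifold of 2-jets with source in the face and $\ell=m-1$. Cover it by countably many open pieces. On each piece, $\mathcal M$ is the zero set of a submersion $\omega_0$, and $\lambda$ (with either sign) and a basis of $\ker J_I$ are chosen smoothly.

Consider the quantities in (4): the scalar $\lambda^TF$, the scalars $\pm[J^T\lambda]_i$ for $i\notin I$, and the matrix of $\nabla^2(\lambda^TF)$ on $\ker J_I$. They define a submersion on $\mathcal M$, because $F$, the columns outside $I$ and the second derivatives are free coordinates.

Classify the jets that satisfy (4) by the set of vanishing scalars and by the rank of the matrix. Each class is locally the zero set of a submersion $(\omega_0,\omega)$. Here $\omega$ lists the vanishing scalars and the Schur complement of a maximal positive definite block of the matrix, extended smoothly off $\mathcal M$.

For generic $F$, the composition of $(\omega_0,\omega)$ with the 2-jet of $F$ is a submersion at each trap. So there are points arbitrarily close to the trap where $\omega_0=0$, the scalars are positive and the Schur complement is positive definite. These points are strict traps. □

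We can now state the main result.

**Theorem 4** *Let $\Omega$ be any box and let $m\le n$. For a generic $F$, and every $r>0$ such that H1 holds, the following are equivalent.*

*(a) Property (P) holds.*

*(b) $S$ contains no trap.*

*(c) For almost every regular $x^0\in S$ there is $L^*(x^0)$ such that, for almost every $L_0\ge L^*(x^0)$, Algorithm 2.1 converges Q-quadratically to an interior solution of (1).*

*If $S$ meets only faces of dimension at least $2m-3$, the equivalence also holds with $L^*=0$ in (c).*

*Proof.* Take $F$ as in Lemma 3.7. If (b) holds, Lemma 3.6 gives (a), and Theorem 2 gives (c), with $L^*=0$ under the hypothesis on the faces.

If (b) fails, then $S$ contains a strict trap, because $S$ is open in $\Omega$. So (a) fails by Lemma 3.6. Regular interior points form an open dense set, so (c) fails by Theorem 3. □

The codimension count in Lemma 3.7 also shows that the singular points of a generic $F$ form a null set. Thus the word "regular" may be omitted in (c).

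## 4 Examples

Powell's system [16] is
$$F(x)=\Big(x_1,\ \frac{10x_1}{x_1+0.1}+2x_2^2\Big).$$
At $(x_1,0)$ with $x_1>0$, take $\lambda=(-(x_1+0.1)^{-2},\,1)$, up to normalization. Then $J^T\lambda=0$ and $\lambda^TF=10x_1^2/(x_1+0.1)^2>0$. The second derivative of $\lambda^TF$ along $\ker J$ is $4$. So all these points are strict traps.

The system of Wächter and Biegler [20] is
$$F(x)=\big(x_1^2-x_2-1,\ x_1-x_3-\tfrac12\big),\qquad x_2,x_3\ge0.$$
At $(x_1,0,0)$ with $x_1<0$, take $\lambda=(-1,2x_1)$. Then $J^T\lambda=(0,1,-2x_1)$, $\lambda^TF=x_1^2-x_1+1>0$ and $\ker J_I=\{0\}$. These points are strict traps too.

If $m=n$, the matrix $H$ is a scalar. So every point of corank one with $H\ne0$ is a strict trap of $F-b$ for all $b$ in an open half-space. The next theorem shows how different the underdetermined case is.

Fix a degree $q\ge2$ and let $\Omega=\mathbb R^n$. For $\xi=(\xi_0,\dots,\xi_n)$ define
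$$f_i(\xi)=\sum_{j_1,\dots,j_q=0}^nt^i_{j_1\dots j_q}\,\xi_{j_1}\cdots\xi_{j_q},\qquad F_i(x)=f_i(1,x),\qquad i=1,\dots,m,$$
where the coefficients are independent standard normal variables. This is the Kostlan model.

**Theorem 5** *There is $C=C(q)$ such that, if $n-m\ge C\sqrt{n\log n}$, the following holds with probability tending to one as $n\to\infty$. Let $b$ be $0$ or any other regular value of $F$. For almost every $x^0\in\mathbb R^n$ and almost every $L_0\ge L^*(x^0,b)$, Algorithm 2.1 applied to $F-b$ converges Q-quadratically to a solution. If also $n\ge2m-3$, we may take $L^*=0$.*

*Proof.* We verify the hypotheses of Theorem 2 and show that there are no traps.

*The assumptions.* By Bertini's theorem, almost surely the leading forms $f_i(0,\cdot)$ have a Jacobian of rank $m$ at each of their nonzero complex common zeros.

Let $x_j\in\mathbb C^n$ with $\|x_j\|\to\infty$ and $F(x_j)$ bounded. Every limit point of $x_j/\|x_j\|$ is such a zero. So the smallest singular value of $J(x_j)/\|x_j\|^{q-1}$ stays away from $0$ for large $j$. This gives H1 for all $r$ and $b$. It also shows that the singular points of each complex fiber form a bounded algebraic set, which is finite. So H3 holds, and the singular points of $F$ form a proper algebraic set.

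Assumption H2 says that $b$ is a regular value. By Sard's theorem, applied to the constant terms, $0$ is almost surely one. If $n\ge2m-3$, the matrices of rank at most $m-2$ have codimension larger than $n$. Then $J$ avoids them for almost every choice of the linear terms.

*Estimates at one point.* Put $k=n-m$ and $j=\lceil k/8\rceil$. Fix unit vectors $\bar\xi\in\mathbb R^{n+1}$ and $\bar\lambda\in\mathbb R^m$. The law of $f$ is invariant under rotations, so we may compute as if $\bar\xi=(1,0,\dots,0)$.

The restriction $A$ of $f'(\bar\xi)$ to $\bar\xi^\perp$ is an $m\times n$ matrix with independent $N(0,q)$ entries. The restriction of $\nabla^2(\bar\lambda^Tf)(\bar\xi)$ to $\bar\xi^\perp$ is independent of $A$. It belongs to the Gaussian orthogonal ensemble, with off-diagonal variance $q(q-1)$. So its restriction to $\ker A$ is a $k\times k$ matrix of the same ensemble.

For such a matrix, the average of a fixed Lipschitz function over the eigenvalues divided by $\sqrt k$ deviates from its mean by more than $\delta$ with probability at most $2e^{-c\delta^2k^2}$ [8]. Combine this with Wigner's semicircle law. For large $k$, except with probability $e^{-c'k^2}$, there is a subspace $V\subset\ker A$ with
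$$\dim V\ge k/4,\qquad v^T\nabla^2(\bar\lambda^Tf)(\bar\xi)\,v\le-\|v\|^2\quad\text{for }v\in V.\tag{13}$$

Next, suppose that $A$ has $j$ singular values below $\tau=1/(2\sqrt m)$. Then $\|A^Ty\|\le\tau\|y\|$ on a $j$-dimensional subspace of $\mathbb R^m$. Select a $j\times j$ minor of largest modulus in a basis matrix of this subspace. By Cramer's rule, the subspace has a basis that equals the identity on these $j$ coordinates and has all its entries in $[-1,1]$.

Hence $j$ rows of $A$ are each within $1/2$ of the span of the other $m-j$ rows. For a given set of $j$ rows, conditioning on the others shows that this has probability at most $2^{-jk}$. So, except with probability $2^{n-k^2/8}$, there is a subspace $Y\subset\bar\xi^\perp$, orthogonal to $\ker A$, with
$$\dim Y\ge m-j,\qquad\|Ay\|\ge\tau\|y\|\quad\text{for }y\in Y.\tag{14}$$

*All points.* With probability tending to one, the vector of all the coefficients has norm at most $n^{q+1}$. Then the first three derivatives of $f$ on the unit ball are bounded by $\Gamma=q^3n^{q+1}$.

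Take a net of mesh $\delta=n^{-2q-4}$ in the set of pairs of unit vectors, with $e^{O(n\log n)}$ elements. If $C$ is large, (13) and (14) hold at every element of the net with probability tending to one.

Let $(\xi,\lambda)$ be within $\delta$ of a net element $(\bar\xi,\bar\lambda)$. The kernel of $f'(\xi)$ in $V\oplus Y$ has dimension at least $k/4-j\ge2$. If $w=v+y$ is a unit vector in this kernel, then $\tau\|y\|\le\|Aw\|\le\Gamma\delta$. By (13), for large $n$,
$$w^T\nabla^2(\lambda^Tf)(\xi)\,w\le-1+\|y\|^2+3\Gamma\|y\|+2\Gamma\delta<0.$$
Since the kernel has dimension at least two, it contains a unit vector with $w_0=0$.

Now take $\xi$ to be a positive multiple of $(1,x)$. We conclude that, for every $x$ and every $\lambda\neq0$, the form $\nabla^2(\lambda^TF)(x)$ is negative at some vector of $\ker J(x)$. So $F-b$ has no traps for any $b$, and Theorem 2 applies. □

Full-rank theorems do not cover these systems. For example, when $q=2$, $\nabla F_1$ is almost surely an invertible affine map, so $J$ loses rank somewhere.

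## 5 Conclusions

For generic problems that satisfy H1, the success of the damped normal-flow method is decided by property (P). When (P) holds, the method with enough damping reaches an interior solution from almost every point, even if the Jacobian is singular at many places. When (P) fails, an open set of starting points is lost, however strong the damping. Property (P) is stronger than the absence of nonzero local minima of $\|F\|$. So a trust-region safeguard such as that of [6] remains useful, and Theorem 4 identifies the generic problems on which damping cannot replace it.

We have not bounded the number of iterations, and we report no numerical experiments. The proofs use rule (2) and do not cover Armijo or exact line searches. We do not know whether the threshold $L^*$ is really needed when points of corank two or more are present, nor whether the order $\sqrt{n\log n}$ in Theorem 5 can be lowered.

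## References

[1] R. E. Bank and D. J. Rose, Global approximate Newton methods, *Numer. Math.* 37 (1981) 279–295.

[2] S. Bellavia, M. Macconi and B. Morini, An affine scaling trust-region approach to bound-constrained nonlinear systems, *Appl. Numer. Math.* 44 (2003) 257–280.

[3] M. J. Box, A comparison of several current optimization methods, and the use of transformations in constrained problems, *Comput. J.* 9 (1966) 67–77.

[4] R. H. Byrd, M. Marazzi and J. Nocedal, On the convergence of Newton iterations to non-stationary points, *Math. Program.* 99 (2004) 127–148.

[5] T. F. Coleman and Y. Li, An interior trust region approach for nonlinear minimization subject to bounds, *SIAM J. Optim.* 6 (1996) 418–445.

[6] J. B. Francisco, N. Krejić and J. M. Martínez, An interior-point method for solving box-constrained underdetermined nonlinear systems, *J. Comput. Appl. Math.* 177 (2005) 67–88.

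[7] M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*, Springer, 1973.

[8] A. Guionnet and O. Zeitouni, Concentration of the spectral measure for large matrices, *Electron. Commun. Probab.* 5 (2000) 119–136.

[9] M. W. Hirsch and S. Smale, On algorithms for solving $f(x)=0$, *Comm. Pure Appl. Math.* 32 (1979) 281–312.

[10] H. Th. Jongen, P. Jonker and F. Twilt, *Nonlinear Optimization in Finite Dimensions*, Kluwer, 2000.

[11] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, First-order methods almost always avoid strict saddle points, *Math. Program.* 176 (2019) 311–337.

[12] N. Marumo, T. Okuno and A. Takeda, Majorization-minimization-based Levenberg–Marquardt method for constrained nonlinear least squares, arXiv:2004.08259.

[13] A. Montanari and E. Subag, On Smale's 17th problem over the reals, preprint, 2024.

[14] A.-A. Muşat and N. Boumal, Gradient descent avoids strict saddles with a simple line-search method too, preprint, 2025.

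[15] B. Polyak and A. Tremba, New versions of Newton method: step-size choice, convergence domain and under-determined equations, *Optim. Methods Softw.* 35 (2020) 1272–1303.

[16] M. J. D. Powell, A hybrid method for nonlinear equations, in *Numerical Methods for Nonlinear Algebraic Equations* (P. Rabinowitz, ed.), Gordon and Breach, 1970, 87–114.

[17] M. Shub, *Global Stability of Dynamical Systems*, Springer, 1987.

[18] S. Smale, A convergent process of price adjustment and global Newton methods, *J. Math. Econom.* 3 (1976) 107–120.

[19] K. Tanabe, Continuous Newton–Raphson method for solving an underdetermined system of nonlinear equations, *Nonlinear Anal.* 3 (1979) 495–503.

[20] A. Wächter and L. T. Biegler, Failure of global convergence for a class of interior point methods for nonlinear programming, *Math. Program.* 88 (2000) 565–574.

[21] H. F. Walker and L. T. Watson, Least-change secant update methods for underdetermined systems, *SIAM J. Numer. Anal.* 27 (1990) 1227–1262.
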